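# Optimal Learning in Generalized Linear Contextual Bandits under Every Delay Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear contextual bandits with arbitrary contexts and delayed rewards, and determine the minimax regret, up to constants depending only on the link function, for every dimension $d\ge2$, horizon $T$ and individual sequence of delays. The answer is the delay-free rate plus an explicit functional of the intervals during which rewards are missing. An algorithm that solves two convex programs per round attains this rate without knowing the delays. Unmodified Thompson sampling attains it in Bayesian regret under every prior. For linear rewards and long constant delays, Thompson sampling is optimal including the leading constant, while two existing upper confidence bound algorithms lose a factor $\sqrt d$. For iid delays with mean $\mu$, the additive delay penalty falls from $d^{3/2}\mu$ to $\sqrt d\,\mu$, which cannot be improved in general.

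## 1 Introduction

Contextual bandits model personalized decisions: a system sees the features of a user, selects an action and learns from the response. In practice the response is often late. A purchase or a clinical outcome may be recorded only after thousands of further decisions have been made.

The two standard families of algorithms, upper confidence bounds (UCB) and Thompson sampling (TS), can both be run on whatever rewards have arrived. Chapelle and Li [2] found experimentally that TS tolerates delay better. Blanchet, Xu and Zhou [1] analyzed delayed versions of both for generalized linear contextual bandits (GLCB). They obtained comparable upper bounds for the two, with a delay penalty that grows with the horizon.

This leaves two questions. How much regret does a given pattern of delays force on every algorithm? And does TS pay only that amount? We answer both for arbitrary contexts.

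### 1.1 Related Work

In stochastic multi-armed bandits the cost of delay is additive [7, 9]. For linear and kernel bandits with a fixed action set it is also free of the dimension [14, 17, 20]. Schlisselberg, Zhang and Mansour [14] show that a factor $\sqrt d$ returns when delays depend on the realized losses. The factor $\sqrt d$ in this paper has a different cause, namely changing contexts.

For GLCB with iid contexts and mean delay $\mu$, the bounds of [1, 22] have order $\tilde O(d\sqrt T+\sqrt{\mu dT})$ under tail conditions. Howson, Pike-Burke and Filippi [6] allow arbitrary action sets and prove $\tilde O(d\sqrt T+d^{3/2}\mu)$. For linear rewards, few actions, adversarial contexts and batches of size $G$, Han et al. [4] bound the penalty above by $\tilde O(dG)$ and below by $\Omega(\min\{\sqrt d\,G,\sqrt{GT}\})$. Our delay lower bound extends their construction. Levy et al. [10] treat general function classes, with a penalty that grows with the total delay.

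Delayed TS has also been analyzed for multi-armed bandits [18] and Gaussian process bandits [15]. For adversarial losses, Zimmert and Seldin [23] give bounds that adapt to the delay sequence. Xiang, Yang and Shen [19] show that delay sequences with the same summary statistics can have different minimax regret.

We use several existing ideas. Processing feedback in order of arrival and paying for the drift of the predictor appears in [8, 10, 13]. Log-determinant exploration is due to Foster et al. [3]. The decoupling step for TS comes from [12, 21]. The multiscale construction behind the logarithm in the delay-free lower bound is due to Li, Wang and Zhou [11].

### 1.2 Our Contributions

Let $I_t$ be the set of rounds from $t$ until the reward of round $t$ is delivered. For a delay sequence $\mathbf D$, define

$$
\Psi_d(\mathbf D)=\max\Big\{\sum_{t=1}^T\sqrt{\nu(I_t)}\ :\ \nu\text{ is a probability measure on at most }d\text{ rounds}\Big\}.\tag{1}
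$$

First, we prove that for every $\mathbf D$ the minimax regret has order

$$
\min\Big\{T,\ d\sqrt{T\log(e+T/d^2)}\Big\}+\Psi_d(\mathbf D).\tag{2}
$$

No logarithmic factors are hidden. One algorithm attains (2) for all sequences, and the lower bound holds even if the delays are announced in advance.

Second, we prove that TS, with no warm-up and no delay correction, has Bayesian regret of at most the order (2) under every prior. The contexts may react to its actions. For linear rewards and long constant delays, its worst-case Bayesian regret is within a factor $1+o(1)$ of the best possible. The UCB algorithms of [1] and [6] can be worse by a factor of order $\sqrt d$.

Third, we evaluate $\Psi_d$ for iid and Markov delays with no tail assumption.

To our knowledge, matching bounds in this model were not previously known even for a constant delay. The main step is to show that the increments of the estimator behave like orthogonal vectors. Its drift while a reward is missing is then controlled by a single measure on the time axis.

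## 2 Problem Setup

Write $\mathbb B^d$ for the Euclidean unit ball, $\|x\|_A^2=x^\top Ax$, and $\|A\|$ for the operator norm. Measures are nonnegative measures on $[T]=\{1,\dots,T\}$, and $|\nu|$ is the total mass. Throughout, $d\ge2$ and $\ell=\log(e+T/d^2)$.

### 2.1 Generalized Linear Contextual Bandits

**Decision procedure.** In round $t$ the agent sees a context, which is a nonempty finite set $\mathcal A_t\subset\mathbb B^d$ of feature vectors, and selects $X_t\in\mathcal A_t$. A reward $Y_t\in[0,1]$ is generated with fresh randomness. Its law depends only on $X_t^\top\theta^*$, and its mean is $g(X_t^\top\theta^*)$.

**Assumption 1.** The unknown parameter $\theta^*$ lies in $\mathbb B^d$. The known function $g:[-1,1]\to[0,1]$ is differentiable, with $0<\kappa\le\dot g\le L$.

This assumption is in force throughout, and it implies $\kappa\le1/2$. Other bounds on $\|\theta^*\|$ reduce to it by rescaling $g$.

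**Contexts.** Contexts are *oblivious* if they are fixed, together with $\theta^*$, before play. By conditioning, this covers iid contexts. They are *adaptive* if $\mathcal A_t$ may also depend on past actions and delivered rewards. An *instance* consists of $\theta^*$, the reward laws and the rule that produces contexts.

### 2.2 The Delay Model

Fix $\mathbf D=(D_1,\dots,D_T)$ with $D_t\in\{0,1,\dots,\infty\}$. The pair $(t,Y_t)$ is delivered at the end of round $t+D_t$. Random delays are treated in Section 5.1.

**Information structure.** For the analysis, deliver all remaining rewards at the end of round $T$. Put

$$
e_t=\min\{t+D_t,T\},\qquad I_t=\{t,\dots,e_t\},\qquad G=\max_u\#\{t:u\in I_t\}.
$$

Thus $G$ is the largest backlog, counting the current round. Let $\mathcal H_t$ contain the contexts up to round $t$, the earlier actions and the rewards delivered before round $t$. For any policy, write $S_t=\mathbb E[X_tX_t^\top\mid\mathcal H_t]$.

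**Performance criterion.** Let $X_t^*$ maximize $x^\top\theta^*$ over $\mathcal A_t$, with a fixed rule for ties. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\big[g(X_t^{*\top}\theta^*)-g(X_t^\top\theta^*)\big].
$$

The Bayesian regret $R_T^B$ is its average under a prior on instances. Each summand lies between $\kappa$ and $L$ times $\langle X_t^*-X_t,\theta^*\rangle$.

**The delay functional.** Our upper bounds first produce a relaxation of (1):

$$
\bar\Psi_d=\max_{|\nu|\le1,\ |\eta|\le d}\ \sum_{t=1}^T\sqrt{\nu(I_t)\min\{1,\eta(I_t)\}}.
$$

**Proposition 1 (Properties of $\Psi_d$).** For every delay sequence:

1. $G\le\Psi_d\le\bar\Psi_d\le2\Psi_d$.
2. $\bar\Psi_d\le\sqrt{G\min\{T,dG\}}$.
3. $\Psi_d\le\sqrt{\sum_t(2D_t+1)}$.

All proofs are in Appendix C.

## 3 Delayed Log-Determinant Exploration (DLD) for GLCB

### 3.1 Maximum Likelihood Estimators

Number the observations in order of delivery, breaking ties by round. Let $(Z_k,Y_{(k)})$ be the $k$th action and reward. Let $k(t)$ be the rank of round $t$, and let $n(t)<k(t)$ be the number of rewards available when round $t$ starts. With $m$ an antiderivative of $g$, set

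$$
\lambda=\frac{2d\ell}{\kappa^2},\qquad V_k=\lambda I+\sum_{j\le k}Z_jZ_j^\top,
$$

$$
\hat\theta_k=\arg\min_{\theta\in\mathbb B^d}\ \lambda\|\theta\|^2+\frac2\kappa\sum_{j\le k}\big[m(Z_j^\top\theta)-Y_{(j)}Z_j^\top\theta\big].
$$

### 3.2 Algorithm: DLD-GLCB

> **Algorithm 1 (DLD-GLCB).** Input: $T,d,g,\kappa$ and $\gamma>0$. For $t=1,\dots,T$:
>
> 1. **Update statistics.** From the delivered rewards compute $\hat\theta=\hat\theta_{n(t)}$ and $W=V_{n(t)}$.
> 2. **Compute a design.** Let $p_t$ maximize, over distributions $p$ on $\mathcal A_t$,
> $$\mathbb E_{x\sim p}\Big[x^\top\hat\theta+\frac{\lambda}{\sqrt d}\|x\|_{W^{-1}}^2\Big]+\frac1\gamma\log\det\big(\gamma^{-2}I+\mathbb E_{x\sim p}[xx^\top]\big).$$
> 3. **Select an action.** Draw $X_t\sim p_t$ with a fresh random seed.

**Remark 1.** Steps 1 and 2 are convex programs, and no parameter depends on the delays. Without the quadratic bonus, Step 2 is a version of the rule of [3]. The bonus never exceeds $1/\sqrt d$. Its purpose is to pay for the movement of the estimator while the reward is missing.

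### 3.3 Preliminary Analysis

The next two propositions supply the two measures in $\bar\Psi_d$.

**Proposition 2 (Increments of the estimator).** For any policy and any instance, including adaptive ones, there are numbers $\omega_1,\dots,\omega_T\ge0$ such that:

1. $\sum_k\omega_k+\mathbb E\|\theta^*-\hat\theta_T\|_{V_T}^2\le2\lambda$.
2. $\mathbb E\langle Z_k,\theta^*-\hat\theta_{k-1}\rangle^2\le\omega_k$ for all $k$.
3. $\mathbb E\|\hat\theta_k-\hat\theta_n\|_{V_n}^2\le2\sum_{n<j\le k}\omega_j$ for all $0\le n\le k\le T$.

Parts 1 and 2 follow from a standard argument in online regression (compare [5]). Part 3 is the key. The triangle inequality applied to single steps would lose a factor $k-n$. We avoid that loss by restarting the regression at $\hat\theta_n$ with half of the available curvature.

**Proposition 3 (Delayed potential).** Let $A_1,\dots,A_T$ be random positive semidefinite matrices of trace at most one. Let $\Lambda>0$ and $U_u=\Lambda I+\sum_{t:e_t<u}A_t$. There are numbers $\delta_t\ge0$ with $\sum_t\delta_t\le\sqrt{dT/\Lambda}$, and a measure $\eta$ with $|\eta|\le d$, such that

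$$
\mathbb E\operatorname{tr}(U_t^{-1}A_t)\le\delta_t+\frac{\min\{1,\eta(I_t)\}}{\Lambda}\qquad\text{for all }t.
$$

Informally, $\eta(I_t)$ counts the directions that are first explored by rewards delivered during $I_t$.

### 3.4 Regret Bounds

**Theorem 1 (Upper bound).** Run DLD-GLCB with $\gamma=\sqrt{dT/\lambda}$. For every oblivious instance and every delay sequence,

$$
R_T\le\frac{7L}{\kappa}\,d\sqrt{T\ell}+12L\,\Psi_d(\mathbf D).
$$

The proof splits the estimation error in round $t$ into two parts. The error that remains at delivery time is covered by the log-determinant term, as it would be without delay. The drift between play and delivery is covered by Propositions 2 and 3. The resulting delay term contains neither $1/\kappa$ nor a logarithm.

**Theorem 2 (Lower bound).** Fix any delay sequence and reveal it to the agent. For each of the following bounds, there is a prior on oblivious instances with Bernoulli rewards under which every policy satisfies it:

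1. $R_T^B\ge\kappa\,\Psi_d(\mathbf D)$.
2. $R_T^B\ge c\min\{T,d\sqrt{T\ell}\}$, where $c>0$ depends only on $\kappa$ and $L$.

Since $R_T\le T$ always, the two theorems give the characterization.

**Corollary 1 (Minimax regret).** For every $d\ge2$, $T$ and $\mathbf D$, the minimax regret over oblivious instances equals (2), up to factors depending only on $\kappa$ and $L$.

The lower bounds use changing contexts with up to $2^d$ actions. Restricted classes, such as fixed action sets, can be easier.

### 3.5 Regret Bounds for Special Cases

**Constant delays and batches.** Suppose $G\le T$, and either $D_t=G-1$ for all $t$ or rewards are delivered at the ends of blocks of $G$ rounds. Let $q=\min\{d,\lfloor T/G\rfloor\}$. The uniform measure on $G,2G,\dots,qG$ gives $\Psi_d\ge G\sqrt q$. Together with Proposition 1, this shows

$$
\Psi_d\asymp\min\{\sqrt d\,G,\sqrt{GT}\},\qquad\text{and}\qquad\Psi_d=\bar\Psi_d=\sqrt d\,G\quad\text{if }dG\le T.\tag{3}
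$$

**Lost rewards.** Suppose the first $n$ rewards never arrive and all others are immediate. Then $\Psi_d\le n+\sqrt d$. For $d(n+1)\le T$, this sequence has the same backlog as the constant delay $n$, and the same order of total delay $\sum_t|I_t|$. The constant delay nevertheless costs $\sqrt d\,(n+1)$. These two summaries therefore do not determine the regret.

## 4 Delayed Thompson Sampling (DTS) for GLCB

> **Algorithm 2 (DTS-GLCB).** Input: a prior on instances. In round $t$, draw $\tilde\theta_t$ from the conditional law of $\theta^*$ given $\mathcal H_t$. Play the maximizer of $x^\top\tilde\theta_t$ over $\mathcal A_t$, breaking ties as for $X_t^*$.

When contexts carry no information about $\theta^*$, this is the algorithm of [1] with its warm-up removed.

### 4.1 Regret Bounds

**Theorem 3.** For every prior, including priors on adaptive instances, every delay sequence and every $\varepsilon\in(0,1]$, DTS-GLCB satisfies

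$$
R_T^B\le(1+\varepsilon)L\,\bar\Psi_d(\mathbf D)+\frac{7L}{\kappa\,\varepsilon^{3/2}}\,d\sqrt{T\ell}.
$$

The proof follows the posterior mean, whose increments are exactly orthogonal. This is what gives the factor $1+\varepsilon$.

Let $B^{\rm TS}$ be the supremum over priors of the Bayesian regret of DTS. Let $B^*$ be the corresponding supremum for the Bayes-optimal policy that knows $\mathbf D$. Theorems 2 and 3, Proposition 1 and (3) give the following.

**Corollary 2 (Optimality of TS).**

1. For every delay sequence, $B^*\le B^{\rm TS}\le C(\kappa,L)\,B^*$.
2. Let $g(z)=(1+z)/2$, and take constant delays or batches with $dG\le T$. If $G/\sqrt{dT\ell}\to\infty$, then both $B^{\rm TS}$ and $B^*$ equal $(\tfrac12+o(1))\sqrt d\,G$.

### 4.2 Comparison with UCB

With deterministic tie-breaking, the algorithm of [6] is a function of the current context and the delivered data. After a warm-up, the DUCB algorithm of [1] maximizes $x^\top\hat\theta+\beta_t\|x\|_{\Sigma_t^{-1}}$. There $\hat\theta$ is the unregularized estimator, $\Sigma_t=\sum_{s<t}X_sX_s^\top$, and $\beta_t^2$ is at least the number of missing rewards.

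**Proposition 4.** Let every context be the standard basis $\{\mathbf e_1,\dots,\mathbf e_d\}$, let rewards equal their means, and let $i$ be uniform on $[d]$.

1. Take batches of size $G\le T/d$ and $\theta^*=\mathbf e_i$. Every deterministic function of the context and the delivered data has $R_T^B\ge\kappa(d-1)G/2$.
2. Take a constant delay $2\le D\le T/d$ and $\theta^*=\sqrt{dD/T}\,\mathbf e_i$. Suppose that by round $T/2$ the warm-up of DUCB has ended and every action has returned a reward. Then DUCB has regret at least $\kappa\sqrt{dDT}/8$.

Part 1 adapts the multi-armed example of [9]. When $T\ge d^3\ell$ and the batch size or delay is about $T/d$, both algorithms have regret of order $T$ on these priors. DTS has Bayesian regret $O(T/\sqrt d)$ on every prior.

## 5 Extensions: History-dependent Delays and Contexts

### 5.1 Random Delays

Let $\mathbf D$ be random and independent of the agent's seeds and the reward noise. By conditioning, Theorem 1 holds with $\mathbb E\Psi_d$ in place of $\Psi_d$, even if contexts and delays are correlated. Theorem 3 holds with $\mathbb E\bar\Psi_d$ if the delays are also independent of the instance.

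**Assumption 2.** The delays share the law of a variable $D$. There is $\chi\ge1$ such that, for every block $B$ of consecutive rounds and every set $E$,

$$
\operatorname{Var}\big(\#\{t\in B:D_t\in E\}\big)\le\chi\,|B|\,\mathbb P(D\in E).
$$

For iid delays, $\chi=1$. For a stationary Markov chain with absolute $L^2$ spectral gap $1-\varrho$, summing covariances gives $\chi=(1+\varrho)/(1-\varrho)$.

**Proposition 5.** Let $\bar D=\min\{D+1,T\}$ and $A=\mathbb E\min\{\sqrt d\,\bar D,\sqrt{T\bar D}\}$. Under Assumption 2,

$$
A/8\le\mathbb E\Psi_d\le4\sqrt\chi\,(A+\sqrt{dT}).
$$

For fixed $\chi$, $\kappa$ and $L$, we obtain the following consequences.

- Delays with mean $\mu$ give regret $O(d\sqrt{T\ell}+\sqrt d\,\mu)$. By (3), the second term cannot be improved in general.
- If $\mathbb E\sqrt D\le d$, the regret is $O(d\sqrt{T\ell})$, even when the mean delay is infinite.
- Without Assumption 2, delays with means at most $\mu$ and arbitrary dependence have $\mathbb E\Psi_d\le\sqrt{(2\mu+1)T}$, by Proposition 1.

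The matching lower bound $\kappa\,\mathbb E\Psi_d$ applies when contexts may be correlated with delays.

### 5.2 Adaptive Contexts

Theorem 3 already allows adaptive contexts. For Algorithm 1 we lose a logarithm, in the delay-free term only.

**Theorem 4.** Let $h=\lfloor\log_2T\rfloor+2$, and run DLD-GLCB with $\gamma=\sqrt{dT/\lambda}/(2h)$. For every adaptive instance and every delay sequence,

$$
R_T\le\frac{10Lh}{\kappa}\,d\sqrt{T\ell}+12L\,\Psi_d(\mathbf D).
$$

## 6 Conclusion

With arbitrary contexts, the functional $\Psi_d$ is the price of a delay sequence, and knowing the delays in advance saves at most a constant factor. In the worst case over priors, TS pays this price without modification, while two existing UCB algorithms pay more. Our guarantee for TS is Bayesian and assumes exact posterior sampling. Delays that depend on the chosen action or on the reward noise are outside our model.

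## A Table of Parameters

| Notation | Definition |
|---|---|
| $\kappa,L$ | lower and upper bounds on $\dot g$ |
| $\ell,\lambda$ | $\log(e+T/d^2)$ and $2d\ell/\kappa^2$ |
| $e_t,I_t$ | delivery round and waiting interval of round $t$ |
| $G$ | largest number of waiting intervals containing one round |
| $n(t),k(t)$ | number of rewards available in round $t$, and its delivery rank |
| $S_t$ | conditional second moment of $X_t$ |

## B Auxiliary Results

**Lemma 1.** If $\Lambda I=U_1\preceq\dots\preceq U_{n+1}$ and $\operatorname{tr}(U_{n+1}-U_1)\le T$, then

$$
\sum_{j=1}^n\operatorname{tr}\big(U_{j+1}^{-1}(U_{j+1}-U_j)\big)\le d\log\Big(1+\frac{T}{d\Lambda}\Big)\le\sqrt{dT/\Lambda}.
$$

*Proof.* For $A\succ0$ we have $\operatorname{tr}(I-A)\le-\log\det A$. The $j$th term is therefore at most $\log\det U_{j+1}-\log\det U_j$. Sum over $j$, bound the determinant by the trace, and use $\log(1+x)\le\sqrt x$. ∎

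**Lemma 2.** For a fixed $B\subset[T]$, let $\zeta_B$ be the largest eigenvalue of $\sum_{t\in B}(S_t/2-X_tX_t^\top)$. Then $\mathbb Ee^{\zeta_B}\le d$.

*Proof.* We use a consequence of Lieb's theorem [16, Corollary 3.3]: for a fixed symmetric $H$ and a bounded random symmetric $M$,

$$
\mathbb E\operatorname{tr}e^{H+M}\le\operatorname{tr}\exp(H+\log\mathbb Ee^M).
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, operator monotonicity of the logarithm gives

$$
\log\mathbb E[e^{-X_tX_t^\top}\mid\mathcal H_t]\preceq\log(I-S_t/2)\preceq-S_t/2.
$$

The trace exponential of the partial sums, taken in order of play, is therefore a supermartingale starting at $d$. ∎

We also record a numerical bound. Let $a=\log(4d(T+1))$. Since $\log(T+1)\le2\log d+\ell$, we have $a+1\le3d+\ell\le4d\ell$. Because $\kappa\le1/2$,

$$
2a+2\le8d\ell\le\lambda.\tag{4}
$$

## C Missing Proofs

### Proof of Proposition 1

**Part 1.** A point mass gives $\Psi_d\ge G$. Taking $\eta$ to be counting measure on the support of $\nu$ gives $\Psi_d\le\bar\Psi_d$.

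For the last inequality we may assume $|\nu|=1$ and $|\eta|=d$. Put $\rho=(\nu+\eta/d)/2$ and $z_t=d\rho(I_t)$. By the arithmetic-geometric mean inequality and $\nu\le2\rho$,

$$
\sqrt{\nu(I_t)\min\{1,\eta(I_t)\}}\le\min\{z_t,\sqrt{2z_t}\}/\sqrt d.
$$

Lay the rounds on $[0,d)$ as consecutive segments of lengths $d\rho(\{u\})$. Draw $\upsilon$ uniformly from $[0,1)$. Let $\hat\nu$ give mass $1/d$ to the round under each of the points $\upsilon,\upsilon+1,\dots,\upsilon+d-1$. This measure is feasible in (1).

The count $N_t=d\hat\nu(I_t)$ has mean $z_t$ and lies in $\{\lfloor z_t\rfloor,\lceil z_t\rceil\}$. Hence $\mathbb E\sqrt{N_t}=z_t$ if $z_t\le1$, and $\mathbb E\sqrt{N_t}\ge\sqrt{z_t/2}$ otherwise. In both cases the display is at most $2\mathbb E\sqrt{\hat\nu(I_t)}$. Sum over $t$.

**Part 2.** Every measure satisfies $\sum_t\nu(I_t)\le G|\nu|$. Apply this to $\nu$ and $\eta$, and use Cauchy-Schwarz.

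**Part 3.** For each $t$ with $\nu(I_t)>0$, let $w_t=\mathbf 1_{I_t}/\sqrt{\nu(I_t)}$, a unit vector in $L^2(\nu)$. Then $\sum_t\sqrt{\nu(I_t)}=\langle\sum_tw_t,\mathbf 1\rangle\le\|\sum_tw_t\|$. The square of this norm is at most the number of ordered pairs of intersecting intervals, which is at most $\sum_t(2D_t+1)$. ∎

### Proof of Proposition 2

Let $\mathcal F_k$ be generated by all of the agent's seeds and the first $k$ delivered rewards. Undelivered rewards influence neither contexts nor actions. Hence $Z_k$ is $\mathcal F_{k-1}$-measurable and $\mathbb E[Y_{(k)}\mid\mathcal F_{k-1}]=g(Z_k^\top\theta^*)$. Define

$$
f_k(\theta)=\frac2\kappa\big[m(Z_k^\top\theta)-m(Z_k^\top\theta^*)-Y_{(k)}Z_k^\top(\theta-\theta^*)\big],\qquad r_k=\frac2{\kappa^2}\|Z_k\|_{V_k^{-1}}^2.
$$

Lemma 1 and $\lambda\ge d$ give $\sum_kr_k\le2d\ell/\kappa^2=\lambda$. Since $\ddot m\ge\kappa$, for $\theta$ and $\theta+w$ in $\mathbb B^d$,

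$$
f_k(\theta+w)\ge f_k(\theta)+b\,Z_k^\top w+(Z_k^\top w)^2,\tag{5}
$$

where $b=\frac2\kappa(g(Z_k^\top\theta)-Y_{(k)})$ satisfies $|b|\le2/\kappa$. Applying (5) at $\theta^*$ shows that every $\mathcal F_{k-1}$-measurable $\theta\in\mathbb B^d$ satisfies

$$
\mathbb Ef_k(\theta)\ge\mathbb E\langle Z_k,\theta-\theta^*\rangle^2\ge0.\tag{6}
$$

All minima below are over $\mathbb B^d$. Suppose a function $H$ with minimizer $\theta_H$ satisfies $H(\theta)\ge\min H+\frac12\|\theta-\theta_H\|_{V_{k-1}}^2$. Add (5), and minimize $bZ_k^\top w+\frac12\|w\|_{V_k}^2$ over $w\in\mathbb R^d$. This gives

$$
\min(H+f_k)\ge\min H+f_k(\theta_H)-r_k.\tag{7}
$$

**Parts 1 and 2.** Let $F_k(\theta)=\lambda\|\theta\|^2+\sum_{j\le k}f_j(\theta)$ and $F_k^*=\min F_k=F_k(\hat\theta_k)$. By (5) and first-order optimality,

$$
F_k(\theta)\ge F_k^*+\|\theta-\hat\theta_k\|_{V_k}^2.\tag{8}
$$

Set $\omega_k=\mathbb E[F_k^*-F_{k-1}^*+r_k]$. Inequalities (6) and (7), with $H=F_{k-1}$, give Part 2 and $\omega_k\ge0$. Next, $F_0^*=0$, and (8) gives

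$$
F_T^*+\|\theta^*-\hat\theta_T\|_{V_T}^2\le F_T(\theta^*)\le\lambda.
$$

Adding $\sum_kr_k\le\lambda$ proves Part 1.

**Part 3.** For $j\ge n$, define

$$
H_j(\theta)=\tfrac12\|\theta-\hat\theta_n\|_{V_n}^2+\sum_{n<i\le j}f_i(\theta).
$$

Its minimizer is $\mathcal F_j$-measurable. It satisfies the analogue of (8) with the matrix $\frac12V_n+(V_j-V_n)\succeq\frac12V_j$. Thus (6) and (7) apply at every step. Since $\min H_n=0$, we get $\mathbb E\min H_k\ge-\mathbb E\sum_{n<j\le k}r_j$. On the other hand, (8) for $F_n$ gives

$$
F_k^*=F_n(\hat\theta_k)+\sum_{n<j\le k}f_j(\hat\theta_k)\ge F_n^*+\tfrac12\|\hat\theta_k-\hat\theta_n\|_{V_n}^2+\min H_k.
$$

Take expectations and rearrange. ∎

### Proof of Proposition 3

Set $\delta_t=\mathbb E\operatorname{tr}(U_{e_t+1}^{-1}A_t)$ and $\eta(\{u\})=\Lambda\,\mathbb E\operatorname{tr}(U_u^{-1}-U_{u+1}^{-1})$. Grouping rounds by $e_t$ and applying Lemma 1 bounds $\sum_t\delta_t$. Telescoping gives $|\eta|\le d$.

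Let $M=U_t^{-1}-U_{e_t+1}^{-1}$, so that $0\preceq M\preceq I/\Lambda$. Then

$$
\operatorname{tr}(MA_t)\le\|M\|\le\frac{\min\{1,\Lambda\operatorname{tr}M\}}\Lambda.
$$

Since $\Lambda\mathbb E\operatorname{tr}M=\eta(I_t)$, Jensen's inequality finishes the proof. ∎

### Proof of Theorem 1

**Step 1: one round.** Fix $t$. Write $\alpha=\lambda/\sqrt d$, $\bar x=\mathbb E_{p_t}x$, $x^*=X_t^*$ and $M=\gamma^{-2}I+S_t$. First-order optimality of $p_t$ in the direction of $x^*$, together with $\operatorname{tr}(M^{-1}S_t)\le d$, gives

$$
\langle x^*-\bar x,\hat\theta_{n(t)}\rangle+\alpha\|x^*\|_{W^{-1}}^2+\frac1\gamma\|x^*\|_{M^{-1}}^2\le\alpha\operatorname{tr}(W^{-1}S_t)+\frac d\gamma.\tag{9}
$$

Choose $j(t)\in\{k(t)-1,k(t)\}$, and put

$$
v_t=\theta^*-\hat\theta_{j(t)},\qquad\Delta_t=\hat\theta_{j(t)}-\hat\theta_{n(t)},\qquad z_t=\|\Delta_t\|_W^2/(4\lambda).
$$

We have $\|v_t\|\le2$ and $|\langle\bar x,v_t\rangle|\le\|v_t\|_{S_t}$. Young's inequality then gives

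$$
\langle x^*-\bar x,v_t\rangle\le\frac1\gamma\|x^*\|_{M^{-1}}^2+\frac\gamma2\|v_t\|_{S_t}^2+\frac2\gamma.\tag{10}
$$

Young's inequality and $\|\bar x\|_{W^{-1}}^2\le\operatorname{tr}(W^{-1}S_t)$ also give

$$
\langle x^*-\bar x,\Delta_t\rangle\le\alpha\|x^*\|_{W^{-1}}^2+\alpha\operatorname{tr}(W^{-1}S_t)+2\sqrt d\,z_t.
$$

The same inner product is at most $2\|\Delta_t\|\le4\sqrt{z_t}$, because $W\succeq\lambda I$. Combining the better of these two bounds with (9) and (10),

$$
\langle x^*-\bar x,\theta^*\rangle\le\frac{d+2}\gamma+\frac\gamma2\|v_t\|_{S_t}^2+2\alpha\operatorname{tr}(W^{-1}S_t)+4\min\{\sqrt d\,z_t,\sqrt{z_t}\}.\tag{11}
$$

**Step 2: the delay terms.** Let $\nu(\{u\})$ be the sum of $\omega_k/(2\lambda)$ over the observations delivered at the end of round $u$. Then $|\nu|\le1$. The observations of ranks $n(t)+1,\dots,k(t)$ are delivered during $I_t$, so Proposition 2 gives $\mathbb Ez_t\le\nu(I_t)$. By concavity, the last term of (11) has expected sum at most

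$$
4\sum_t\sqrt{\nu(I_t)\min\{1,d\nu(I_t)\}}\le4\bar\Psi_d.
$$

Next, apply Proposition 3 with $A_t=X_tX_t^\top$ and $\Lambda=\lambda$, so that $U_t=W$. As $W$ is $\mathcal H_t$-measurable, the third term of (11) has expected sum at most

$$
2\sqrt{\lambda T}+\frac2{\sqrt d}\sum_t\min\{1,\eta(I_t)\}\le2\sqrt{\lambda T}+2\bar\Psi_d.
$$

The last step uses the pair $(\eta/d,\eta)$ in the definition of $\bar\Psi_d$. By Proposition 1 and $d\ge2$, for oblivious and adaptive instances alike,

$$
\frac{R_T}L\le\frac{2dT}\gamma+\frac\gamma2\sum_t\mathbb E\|v_t\|_{S_t}^2+2\sqrt{\lambda T}+12\Psi_d.\tag{12}
$$

**Step 3: the remaining error.** Take $j(t)=k(t)-1$. The contexts are oblivious and the algorithm uses only delivered observations. By induction on rank, the first $k(t)-1$ observations are functions of the seeds and reward noise of those rounds alone. So are $p_t$ and $v_t$.

The seed of round $t$ is independent of these variables. Hence

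$$
\mathbb E\|v_t\|_{S_t}^2=\mathbb E\langle X_t,v_t\rangle^2\le\omega_{k(t)},
$$

and the sum in (12) is at most $2\lambda$. With $\gamma=\sqrt{dT/\lambda}$, the first three terms total at most $(3+\sqrt2)\sqrt{dT\lambda}\le7d\sqrt{T\ell}/\kappa$. ∎

### Proof of Theorem 2

**Part 1.** Let an optimal measure in (1) put masses $\nu_1,\dots,\nu_d$, some possibly zero, on rounds $u_1,\dots,u_d$. Let $\theta_i^*=\sigma_i\sqrt{\nu_i}$, with independent uniform signs $\sigma_i$. If $\nu(I_t)=0$, set $\mathcal A_t=\{0\}$. Otherwise let $\mathcal A_t$ consist of all vectors with coordinates

$$
x_i=\pm\sqrt{\nu_i/\nu(I_t)}\;\mathbf 1\{u_i\in I_t\}.
$$

These are unit vectors, and the contexts do not depend on $\sigma$.

A reward delivered before round $t$ comes from a round $s$ with $I_s\subset[t-1]$. It involves only coordinates with $u_i<t$. Thus $X_t$ is independent of $(\sigma_i:u_i\ge t)$, and $\mathbb E\langle X_t,\theta^*\rangle=0$. The best action has $\langle X_t^*,\theta^*\rangle=\sqrt{\nu(I_t)}$. Summing over $t$ gives $R_T^B\ge\kappa\Psi_d$.

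**Part 2.** We may grant the agent immediate feedback. Set

$$
q=d-1,\qquad J=\max\{1,\lfloor\tfrac14\log(T/d^2)\rfloor\},\qquad n=\lfloor T/J\rfloor,
$$

$$
c_1=\min\Big\{\frac18,\frac{\sqrt\kappa}{20L}\Big\},\qquad\Delta=c_1\min\{1,d\sqrt{J/T}\}.
$$

Then $\ell\le9J$ and $4^J\Delta\le1/2$. For $J\ge2$, the second claim follows from $4^J\sqrt J\le e^{2J}\le\sqrt T/d$.

Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\{\pm1\}^q$. Put $\vartheta_j=\sum_{i<j}4^{-i}\sigma_i/\sqrt q$ and $\theta^*=(\frac12,\vartheta_{J+1})$. Play $J$ stages of $n$ rounds, with context $\{0\}$ in any leftover rounds. In stage $j$ the actions are

$$
x=4^j\Delta\,(-2b^\top\vartheta_j,\ b),\qquad b\in\{\pm1/\sqrt q\}^q.
$$

Since $\|\vartheta_j\|\le1/3$, the parameter and the actions lie in $\mathbb B^d$. Moreover,

$$
x^\top\theta^*=\frac\Delta{\sqrt q}\,b^\top\Big(\sigma_j+\sum_{i>j}4^{j-i}\sigma_i\Big).
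$$

The inner sum has entries of size at most $1/3$. Each coordinate in which $b$ and $\sigma_j$ differ in sign therefore costs at least $4\kappa\Delta/(3q)$. Also $|x^\top\theta^*|\le1/2$, so all mean rewards lie in $[\kappa/2,1-\kappa/2]$. Between Bernoulli laws with such means $p$ and $p'$, the KL divergence is at most $4(p-p')^2/\kappa$.

Flip one coordinate of $\sigma_j$. The contexts of stages $i\le j$ are unchanged, and the means in stage $i$ change by at most $2L\Delta4^{i-j}/q$. By the chain rule, the KL divergence between the two laws of the history through stage $j$ is at most

$$
\frac{16}{15}\cdot\frac{16nL^2\Delta^2}{\kappa q^2}\le\frac{1024L^2c_1^2}{15\kappa}\le\frac12.
$$

Here we used $n\Delta^2\le c_1^2d^2\le4c_1^2q^2$. By Pinsker's inequality, in each round of stage $j$ each coordinate is wrong with probability at least $1/4$. Hence $R_T^B\ge\kappa\Delta Jn/3\ge\kappa\Delta T/6$, which proves the claim. ∎

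### Proof of Theorem 3

Let $\mathcal H_{T+1}$ contain all contexts, actions and rewards, and let $\mathcal H_{T+2}$ also contain $\theta^*$. Put $\bar\theta_u=\mathbb E[\theta^*\mid\mathcal H_u]$ and $\xi_u=\bar\theta_{u+1}-\bar\theta_u$. Then $\|\xi_u\|\le2$ and $\sum_{u\le T+1}\mathbb E\|\xi_u\|^2\le1$. For any bounded $\mathcal H_s$-measurable $A\succeq0$, orthogonality of martingale increments gives

$$
\mathbb E\|\bar\theta_{s'}-\bar\theta_s\|_A^2=\sum_{s\le u<s'}\mathbb E\|\xi_u\|_A^2.\tag{13}
$$

Given $\mathcal H_t$, the action $X_t$ has the law of $X_t^*$ and is independent of $\theta^*$. Hence $S_t=\mathbb E[X_t^*X_t^{*\top}\mid\mathcal H_t]$ and $\mathbb E\langle X_t,\theta^*\rangle=\mathbb E\langle X_t^*,\bar\theta_t\rangle$. Therefore

$$
\frac{R_T^B}L\le\sum_t\mathbb E\langle X_t^*,\theta^*-\bar\theta_{e_t+1}\rangle+\sum_t\mathbb E\langle X_t^*,\bar\theta_{e_t+1}-\bar\theta_t\rangle.\tag{14}
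$$

**Step 1: the error at delivery.** Let $P_u=\sum_{t:e_t<u}S_t$ and $N_u=\sum_{t:e_t<u}X_tX_t^\top$. By (13),

$$
Q:=\sum_t\mathbb E\|\theta^*-\bar\theta_{e_t+1}\|_{S_t}^2=\sum_{u\le T+1}\mathbb E\|\xi_u\|_{P_u}^2.
$$

In the same way,

$$
\sum_{u\le T+1}\mathbb E\|\xi_u\|_{N_u}^2=\sum_t\mathbb E\langle X_t,\theta^*-\bar\theta_{e_t+1}\rangle^2\le\sum_t\mathbb E\langle X_t,\theta^*-\hat\theta_{k(t)-1}\rangle^2\le2\lambda.
$$

The first inequality holds because $X_t$ and $\hat\theta_{k(t)-1}$ are $\mathcal H_{e_t+1}$-measurable and the conditional mean minimizes squared error. The second is Proposition 2, averaged over the prior.

Let $\zeta_u$ be the largest eigenvalue of $P_u/2-N_u$. Lemma 2 gives $\mathbb E(\zeta_u-a)_+\le de^{-a}$, with $a$ as in (4). Since $P_u\preceq2N_u+2\zeta_uI$,

$$
Q\le4\lambda+2\big(a+4(T+1)de^{-a}\big)=4\lambda+2a+2\le5\lambda.
$$

**Step 2: the first sum in (14).** Almost surely $X_t^*$ lies in the range of $S_t$. With $S_t^+$ the pseudoinverse, $\mathbb E\|X_t^*\|_{S_t^+}^2\le d$. By Cauchy-Schwarz, the first sum is at most $\sqrt{dTQ}\le\sqrt{5\lambda dT}$.

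**Step 3: the drift.** Let $\Lambda=5\lambda/\varepsilon$ and $U_u=\Lambda I+P_u$. Define a measure by $\pi(\{u\})=\mathbb E\|\xi_u\|_{U_u}^2$. Then $|\pi|\le\Lambda+Q\le(1+\varepsilon)\Lambda$.

The matrix $U_t$ is $\mathcal H_t$-measurable and $U_t\preceq U_u$ for $u\ge t$. So (13) gives

$$
\mathbb E\|\bar\theta_{e_t+1}-\bar\theta_t\|_{U_t}^2\le\pi(I_t).
$$

Also $\mathbb E\|X_t^*\|_{U_t^{-1}}^2=\mathbb E\operatorname{tr}(U_t^{-1}S_t)$. By Cauchy-Schwarz and Proposition 3 with $A_t=S_t$, the second sum in (14) is at most

$$
\sum_t\sqrt{\pi(I_t)\delta_t}+\sum_t\sqrt{\frac{\pi(I_t)}\Lambda\min\{1,\eta(I_t)\}}.
$$

The second of these sums is at most $\sqrt{1+\varepsilon}\,\bar\Psi_d\le(1+\varepsilon/2)\bar\Psi_d$. Since $\sum_t\pi(I_t)\le2G\Lambda$, the first is at most

$$
\sqrt{2G\sqrt{\Lambda dT}}\le\frac\varepsilon2G+\frac1\varepsilon\sqrt{\Lambda dT}.
$$

Using $G\le\bar\Psi_d$, we conclude that

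$$
R_T^B/L\le(1+\varepsilon)\bar\Psi_d+2\varepsilon^{-3/2}\sqrt{5\lambda dT}.
$$

Finally, $2\sqrt{5\lambda dT}\le7d\sqrt{T\ell}/\kappa$. ∎

### Proof of Proposition 4

**Part 1.** The rule plays one action throughout each batch. Until it plays $\mathbf e_i$, all rewards equal $g(0)$, so it follows an order that does not depend on $i$. On average it spends at least $(d-1)/2$ batches on other actions. Each such batch costs at least $\kappa G$.

**Part 2.** Let $\Delta=\sqrt{dD/T}$. It suffices to show that suboptimal actions are played at least $T/8$ times. This is clear unless $\mathbf e_i$ is played more than $7T/8$ times. In that case consider its last play, and let $n_j$ count the earlier plays of $\mathbf e_j$.

Then $n_i\ge T/2$, so in this round $\hat\theta=\theta^*$ and $\beta_t\ge\sqrt D$. For each $j\ne i$, the selection rule gives

$$
n_j^{-1/2}\le\Delta/\beta_t+n_i^{-1/2}\le2\sqrt{d/T}.
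$$

Hence $\sum_{j\ne i}n_j\ge(d-1)T/(4d)\ge T/8$. ∎

### Proof of Proposition 5

Write $\bar D_t=\min\{D_t+1,T\}$. For the lower bound, take $\nu$ and $\eta$ uniform in the definition of $\bar\Psi_d$. For $t\le\lceil T/2\rceil$ we have $|I_t|\ge\bar D_t/2$. This gives $\mathbb E\bar\Psi_d\ge A/4$, and so $\mathbb E\Psi_d\ge A/8$.

For the upper bound, let $\nu$ be feasible in (1). Say that round $t$ has class $j$ if $2^j\le\bar D_t<2^{j+1}$, and let $p_j$ be the probability of this event.

Consider first the classes with $2^j<\sqrt T$. Any round lies in at most $2\sqrt T$ of their intervals. Together they contribute at most $2\sqrt T\sum_u\sqrt{\nu(\{u\})}\le2\sqrt{dT}$.

For each remaining class, cut $[T]$ into at most $2T/2^j$ blocks of length $2^j$, the last possibly shorter. Let $n_b$ count the rounds of class $j$ in block $b$. Let $s_b$ be the $\nu$-mass of that block and the next two. The class contributes at most $\sum_bn_b\sqrt{s_b}$.

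We have $\sum_bs_b\le3$ and $\mathbb En_b\le2^jp_j$, and at most $3d$ of the $s_b$ are nonzero. By Cauchy-Schwarz, the contribution is at most

$$
3p_j\min\{\sqrt d\,2^j,\sqrt{T2^j}\}+\Big(3\sum_b(n_b-\mathbb En_b)^2\Big)^{1/2}.
$$

This bound does not depend on $\nu$. The first terms sum over $j$ to at most $3A$. By Assumption 2, the second has expectation at most

$$
\sqrt{3\chi Tp_j}\le\tfrac12\sqrt{3\chi}\,(T2^{-j}+2^jp_j).
$$

Summing over $2^j\ge\sqrt T$ and using $\mathbb E\bar D\le A$ gives at most $\sqrt{3\chi}(\sqrt T+A/2)$. The three contributions total at most $4\sqrt\chi(A+\sqrt{dT})$. ∎

### Proof of Theorem 4

We use (12) with $j(t)=k(t)$, and bound its sum by a dyadic decomposition of Rademacher-Menshov type. Let $\mathcal J$ consist of the intervals $(T-(i+1)2^j,\,T-i2^j]$ contained in $(0,T]$, for integers $i,j\ge0$. There are at most $h-1$ levels $j$. By the binary expansion of $T-k$, the interval $(k,T]$ is a disjoint union of at most $h-1$ members of $\mathcal J$.

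Thus $v_t$ is the sum of $\theta^*-\hat\theta_T$ and at most $h-1$ increments $\hat\theta_s-\hat\theta_r$, where $(r,s]\in\mathcal J$ and $r\ge k(t)$. Put $\bar V_r=\sum_{t:k(t)\le r}S_t$. Cauchy-Schwarz gives

$$
\sum_t\|v_t\|_{S_t}^2\le h\Big(\|\theta^*-\hat\theta_T\|_{\bar V_T}^2+\sum_{(r,s]\in\mathcal J}\|\hat\theta_s-\hat\theta_r\|_{\bar V_r}^2\Big).
$$

By Lemma 2, $\bar V_r\preceq2V_r$ for all $r$, except with probability at most $Tde^{-\lambda}$. The left side never exceeds $4T$, so by (4) the exceptional event contributes at most $1$ to its expectation.

The intervals of one level are disjoint. By Proposition 2, the sum of $\mathbb E\|\hat\theta_s-\hat\theta_r\|_{V_r}^2$ over one level is at most $4\lambda$. Therefore

$$
\sum_t\mathbb E\|v_t\|_{S_t}^2\le2h\big(2\lambda+4(h-1)\lambda\big)+1\le8h^2\lambda.
$$

With the stated $\gamma$, the first three terms of (12) total at most $(6h+\sqrt2)\sqrt{dT\lambda}\le10hd\sqrt{T\ell}/\kappa$. ∎
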